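# Exact Oversmoothing Asymptotics of Fractional Graph Neural Diffusion with Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-time behavior of F-GRAND-nl, the attention-based diffusion model in the FROND framework, whose node features follow a Caputo equation of order $\beta\in(0,1)$. Kang et al. (2024) proved that its linear counterpart converges at the rate $\Theta(t^{-\beta})$ on undirected graphs. We treat the nonlinear model on directed graphs, with no smallness assumption on the input or the attention parameters. We find the limit and the exact $t^{-\beta}$ profile of the differences between nodes. Neither depends on the attention parameters. The distance to the limit has a transition that the linear model lacks: for every nonzero dot-product attention and almost every input, it is of order $t^{-\beta}$ for $\beta<1/2$, of order $t^{-1/2}\log t$ for $\beta=1/2$, and of order $t^{-(1-\beta)}$ for $\beta>1/2$. We also characterize the waiting-time laws for which the limit and profile formulas hold, and extend the results to distributed-order models and fixed-step solvers.

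## 1 Introduction

Graph neural networks (GNNs) build node representations by repeatedly averaging over neighborhoods. In deep networks this can make the nodes indistinguishable at an exponential rate, an effect known as oversmoothing (Oono & Suzuki, 2020). Attention does not remove it, either in layered networks (Wu et al., 2023) or in continuous diffusion models such as GRAND (Chamberlain et al., 2021; Hou & Tang, 2026).

The FROND framework of Kang et al. (2024) replaces the time derivative in a continuous GNN by a Caputo derivative. Its main theorem concerns the linear model F-GRAND-l, and states that for $0<\beta<1$ the convergence to equilibrium slows to $\Theta(t^{-\beta})$. The proof rests on the Jordan form of a fixed Laplacian. It does not apply to F-GRAND-nl, which recomputes attention from the current features. In that model the diffusion matrix is nonsymmetric and depends on the solution, the average feature is not conserved, and the equilibria form a continuum. The memory also prevents us from restarting the equation once the features are close to each other.

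We resolve the nonlinear case by writing the solution as an average of products of attention matrices, evaluated at the times of a renewal process. At large depth, the products that still distinguish the nodes are short, and they involve only the most recent attention matrices. By then the features nearly agree, so these matrices are close to the random walk matrix of the graph. To first order, the learned attention survives only in a drift common to all nodes. For $\beta\ge1/2$ this drift decays more slowly than $t^{-\beta}$.

Later works have introduced distributed orders (Zhao et al., 2024) and learned memory kernels (Kang et al., 2025), and have refined the analysis of linear fractional graph diffusion (Deniskin & Estrada, 2026). To our knowledge, neither the limit nor the sharp rate of the attention model has been determined before. Appendix A compares these and other related results with ours.

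**Main contributions.** Our aim is an exact description of oversmoothing in fractional attention diffusion.

- We give an exact random walk representation of the nonlinear model, together with upper and averaged lower bounds valid at every depth (Theorem 1 and Corollary 1).
- We prove that the feature diameter is $\Theta(t^{-\beta})$ for general attention. For softmax attention we identify the limit and the leading profile. For dot-product attention we show that the distance to the limit generically decays with exponent $\min(\beta,1-\beta)$, with a logarithmic factor at $\beta=1/2$ (Theorem 2).
- We extend the analysis to arbitrary waiting times. The limit formula holds in general if and only if the waiting time has infinite mean, and the profile formula if and only if it is subexponential (Theorem 3). The three regimes persist for distributed orders and for two explicit solvers at fixed step size (Corollary 2).

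## 2 Preliminaries

This section fixes the notation and the models. The classical results that we use are stated in Appendix B, and all proofs are in Appendix C.

### 2.1 Caputo Fractional Derivative

For $0<\beta<1$, the Caputo derivative is $D_t^\beta f(t)=\frac1{\Gamma(1-\beta)}\int_0^t(t-s)^{-\beta}f'(s)\,ds$. As usual (Diethelm, 2010), we understand the equation $D_t^\beta f=g$ in its integral form

$$
f(t)=f(0)+\int_0^t\ell_\beta(s)\,g(t-s)\,ds,\qquad \ell_\beta(s)=\frac{s^{\beta-1}}{\Gamma(\beta)}. \tag{1}
$$

The Mittag-Leffler functions are $E_{\beta,b}(z)=\sum_{k\ge0}z^k/\Gamma(\beta k+b)$ and $E_\beta=E_{\beta,1}$. The solution of $D_t^\beta f=-\lambda f$ with $f(0)=1$ is $E_\beta(-\lambda t^\beta)$. A hat denotes the Laplace transform of a function or a measure.

### 2.2 Fractional-Order Continuous GNNs

Let $\mathcal G=(\mathcal V,W)$ be a graph with $N\ge2$ nodes and weights $W_{ij}\ge0$. Like Kang et al. (2024), we assume that it is strongly connected and aperiodic. We also allow directed edges and self-loops. Let $P_{ij}=W_{ij}/\sum_kW_{ik}$, let the row vector $\pi$ be the stationary distribution of $P$, and let $\mathbf 1$ be the all-ones column vector. Put

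$$
\Pi=\mathbf 1\pi,\qquad L=I-P,\qquad L^\#=\sum_{n\ge0}(P^n-\Pi).
$$

Then $LL^\#=L^\#L=I-\Pi$ and $L^\#\mathbf 1=0$.

The features form a matrix $X\in\mathbb R^{N\times d}$ with rows $x_i$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and measure oversmoothing by $\operatorname{diam}X=\max_{i,j}\|x_i-x_j\|$. This seminorm is equivalent to $\|(I-\Pi)X\|$.

An *attention map* is a locally Lipschitz map $X\mapsto A(X)$ into the row-stochastic $N\times N$ matrices such that $A_{ij}(X)>0$ whenever $W_{ij}>0$. We call it *neutral* if $A(\mathbf 1c)=P$ for every row vector $c$. Every softmax attention

$$
A_{ij}(X)=\frac{W_{ij}\exp\chi(x_i,x_j)}{\sum_kW_{ik}\exp\chi(x_i,x_k)} \tag{2}
$$

with a locally Lipschitz score $\chi$ is neutral, and so is an average of several such heads. *Dot-product attention* is the case $\chi(x_i,x_j)=x_iMx_j^\top$, where $M\in\mathbb R^{d\times d}$ is the scaled product of the key and query matrices.

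**F-GRAND-nl** is the model

$$
D_t^\beta X(t)=\big(A(X(t))-I\big)X(t),\qquad X(0)=X_0. \tag{3}
$$

**F-GRAND-l** is its linear counterpart, with a fixed diffusion matrix. Kang et al. (2024) write it with the transpose of our $L$. In our notation, their Theorem 2 states that $\|pE_\beta(-t^\beta L)-\pi\|=\Theta(t^{-\beta})$ for symmetric $W$ and every probability row vector $p\ne\pi$.

## 3 Long-Time Behavior of Fractional Attention Diffusion

We first place (3) in a family of equations indexed by a waiting-time law and give its random walk interpretation. We then state the main theorem, followed by its extensions to other memories and to numerical solvers.

### 3.1 Framework

Let $F$ be a probability measure on $(0,\infty)$. Let $0=T_0<T_1<\cdots$ have independent increments of law $F$, and put

$$
S(t)=\mathbb P(T_1>t),\qquad \nu(t)=\max\{n:T_n\le t\},\qquad U=\sum_{n\ge1}F^{*n}.
$$

We write $(U*f)(t)=\int_{(0,t]}f(t-s)\,U(ds)$, and likewise for other measures. We study

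$$
X=X_0+U*\big[(A(X)-I)X\big]. \tag{4}
$$

The Mittag-Leffler law $S(t)=E_\beta(-t^\beta)$ has $\hat F(z)=1/(1+z^\beta)$ and $U(ds)=\ell_\beta(s)\,ds$ (Hilfer & Anton, 1995). For this law, (4) is F-GRAND-nl. The exponential law gives the integer-order model GRAND-nl.

For $0<\beta<1$, we call $F$ *$\beta$-regular with kernel $\ell$* if $\ell$ is positive, nonincreasing, integrable near $0$ and regularly varying at infinity with index $\beta-1$, and if one of the following holds:

- $U(ds)=\ell(s)\,ds$;
- $U=\sum_{n\ge1}u_n\delta_{nh}$ for some $h>0$, where $u_n=\int_{(n-1)h}^{nh}\ell(s)\,ds$.

The second case will cover numerical solvers.

### 3.2 Random Walk Perspective of F-GRAND-nl

Write $A_t=A(X(t))$. Let $\mathcal K$ be the compact convex set of matrices whose rows lie in the convex hull of the rows of $X_0$.

**Theorem 1.** *For every law $F$, attention map $A$ and input $X_0$, equation (4) has a unique locally bounded Borel solution on $[0,\infty)$. It stays in $\mathcal K$ and satisfies*

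$$
X(t)=\mathbb E\big[A_{t-T_1}A_{t-T_2}\cdots A_{t-T_{\nu(t)}}\big]X_0, \tag{5}
$$

*where the empty product is $I$.*

To interpret (5), start a walker at node $i$ and depth $t$, and let it travel toward depth $0$. After each waiting time it jumps according to the attention matrix at its current depth. Then $x_i(t)$ is the expected input feature at its final node.

Choose an integer $r\ge1$ with $P^r\ge\Pi/2$, and $\epsilon\in(0,1]$ with $A(X)\ge\epsilon P$ on $\mathcal K$, both entrywise. For dot-product attention we may take $\epsilon=\exp(-2\|M\|\max_i\|x_i(0)\|^2)$. Put

$$
\lambda=\frac{\epsilon^r}{2r},\qquad \rho=1-\lambda,\qquad g(t)=\mathbb E\,\rho^{\nu(t)}.
$$

**Corollary 1.** *For every $t>0$,*

$$
\operatorname{diam}X(t)\le2g(t)\operatorname{diam}X_0,\qquad
\frac1t\int_0^t\operatorname{diam}X(s)\,ds\ge\frac{S(t)}2\operatorname{diam}X_0. \tag{6}
$$

*For F-GRAND-nl, $g(t)=E_\beta(-\lambda t^\beta)$ and $S(t)=E_\beta(-t^\beta)$.*

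**Remark 1.** The lower bound in (6) involves neither the graph nor the attention. It therefore holds uniformly over graph sizes and over all outcomes of training.

#### 3.2.1 Oversmoothing of F-GRAND-nl Compared to F-GRAND-l

We split the solution into its mean and its deviations, $X(t)=\mathbf 1m(t)+Y(t)$, and set

$$
m(t)=\pi X(t),\qquad m_0=\pi X_0,\qquad Z=L^\#X_0,\qquad q(t)=\pi(A_t-P)X(t). \tag{7}
$$

Let $z_i$ and $\bar z_i$ be the rows of $Z$ and $PZ$. For dot-product attention, define the row vectors

$$
v=m_0M\sum_{i,j}\pi_iP_{ij}(z_j-\bar z_i)^\top(z_j-\bar z_i),\qquad Q=\int_0^\infty q(t)\,dt. \tag{8}
$$

The integral converges absolutely in every case in which we use it.

**Theorem 2.** *Let $0<\beta<1$, and let $X$ solve (3) with $\operatorname{diam}X_0>0$. The following hold as $t\to\infty$.*

*(a) For every attention map, $\operatorname{diam}X(t)=\Theta(t^{-\beta})$, and*

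$$
\liminf_{t\to\infty}\Gamma(1-\beta)\,t^\beta\operatorname{diam}X(t)\ge\tfrac12\operatorname{diam}X_0.
$$

*(b) For every neutral attention map,*

$$
X(t)\to\mathbf 1\pi X_0,\qquad Y(t)=\frac{t^{-\beta}}{\Gamma(1-\beta)}L^\#X_0+O(t^{-2\beta}). \tag{9}
$$

*(c) For dot-product attention,*

$$
m(t)-m_0=\begin{cases}
\dfrac{\Gamma(1-2\beta)}{\Gamma(1-\beta)^3}\,(v+o(1))\,t^{-\beta},&\beta<1/2,\\[2ex]
\dfrac{1}{\Gamma(1/2)^3}\,(v+o(1))\,t^{-1/2}\log t,&\beta=1/2,\\[2ex]
\dfrac1{\Gamma(\beta)}\,(Q+o(1))\,t^{-(1-\beta)},&\beta>1/2.
\end{cases} \tag{10}
$$

*(d) For dot-product attention with any $M\ne0$, the coefficient $v$ or $Q$ in (10) is nonzero for all $X_0$ outside a closed set of Lebesgue measure zero. For these inputs,*

$$
\|X(t)-\mathbf 1\pi X_0\|=\begin{cases}
\Theta(t^{-\beta}),&\beta<1/2,\\
\Theta(t^{-1/2}\log t),&\beta=1/2,\\
\Theta(t^{-(1-\beta)}),&\beta>1/2.
\end{cases} \tag{11}
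$$

*For $\beta<1/2$, (11) holds for every input with $\operatorname{diam}X_0>0$.*

**Remark 2.** With $A\equiv P$ and $X_0=I$, part (b) gives

$$
pE_\beta(-t^\beta L)-\pi=\frac{t^{-\beta}}{\Gamma(1-\beta)}\,pL^\#+O(t^{-2\beta}).
$$

Since $pL^\#L=p-\pi$, this contains Theorem 2 of Kang et al. (2024). Part (d) shows that their rate of convergence to the limit carries over to F-GRAND-nl exactly when $\beta<1/2$. The other range matters in practice: the tuned order of F-GRAND-nl exceeds $1/2$ on seven of the ten datasets in their Table 1.

**Remark 3.** By (9),

$$
\big(\Gamma(1-\beta)\,t^\beta L+\Pi\big)X(t)\to X_0.
$$

Thus one linear map, the same for all attention parameters, asymptotically recovers the whole input from the deep features. The price is that the learned attention affects $Y(t)$ only at relative order $O(t^{-\beta})$.

#### 3.2.2 General Memory

Each conclusion of Theorem 2 comes from a different property of the waiting time. Recall that $F$ is *subexponential* if $S>0$ everywhere and $\mathbb P(T_2>t)\sim2S(t)$. Put $J(t)=\int_0^tS(s)^2\,ds$.

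**Theorem 3.** *Let $X$ solve (4) with a neutral attention map.*

*(a) If $\mathbb ET_1=\infty$, then $X(t)\to\mathbf 1\pi X_0$ for every input. If $\mathbb ET_1<\infty$, then for every dot-product attention with $M\neq0$ there is an input for which this fails.*

*(b) If $F$ is subexponential, then $Y(t)/S(t)\to L^\#X_0$. Conversely, if $S>0$ everywhere and this convergence holds for all graphs and inputs with $A\equiv P$, then $F$ is subexponential.*

*(c) If $F$ is $\beta$-regular with kernel $\ell$, then it is subexponential with infinite mean. For dot-product attention,*

$$
m(t)-m_0=\begin{cases}
\dfrac{\Gamma(1-2\beta)}{\Gamma(1-\beta)^2}\,(v+o(1))\,S(t),&\beta<1/2,\\[2ex]
(v+o(1))\,\ell(t)J(t),&\beta=1/2\text{ and }J(\infty)=\infty,\\[1ex]
(Q+o(1))\,\ell(t),&J(\infty)<\infty.
\end{cases} \tag{12}
$$

*If $M\ne0$, the coefficient $v$ or $Q$ is nonzero outside a closed null set of inputs.*

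**Remark 4.** The last case of (12) includes every $\beta>1/2$. The transition occurs because the force $q$ on the mean is quadratic in $Y$, and hence of size $S^2$. When $S^2$ is integrable, this force acts as a single impulse $Q$, whose effect fades at the rate of the kernel $\ell$.

### 3.3 Solvers and Distributed Orders

Write $\mathcal F(X)=(A(X)-I)X$ and fix a step size $h>0$. The basic predictor (Diethelm et al., 2004) used in the FROND experiments is

$$
X^{(n)}=X_0+\frac{h^\beta}{\Gamma(1+\beta)}\sum_{k=1}^n\big(k^\beta-(k-1)^\beta\big)\mathcal F(X^{(n-k)}). \tag{13}
$$

With $c_k=(-1)^{k+1}\binom\beta k$ and $X^{(0)}=X_0$, the explicit Grünwald–Letnikov scheme is

$$
X^{(n+1)}=X_0+\sum_{k=1}^nc_k\big(X^{(n+1-k)}-X_0\big)+h^\beta\mathcal F(X^{(n)}). \tag{14}
$$

For $A\equiv P$, this is, up to transposition, the recursion for the discrete random walk of Kang et al. (2024).

**Corollary 2.** *Let $0<\beta<1$. Each of the following is an instance of (4) with a $\beta$-regular law, so that Theorem 3 applies:*

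1. *the predictor (13), if $h^\beta\le(2^\beta-1)\Gamma(1+\beta)$;*
2. *the scheme (14), if $h^\beta\le\beta$;*
3. *the distributed-order model $\int D_t^\alpha X\,\mu(d\alpha)=\mathcal F(X)$ of Zhao et al. (2024), in integral form, if $\mu$ is a finite positive measure on $[\beta,1]$ whose support contains $\beta$.*

*In the first two cases, Theorem 2(b)–(d) holds for $X^{(n)}$ with $t=nh$, with error $o(t^{-\beta})$ in (9), and with $Q=h\sum_{n\ge0}\pi\mathcal F(X^{(n)})$.*

The transition at $\beta=1/2$ thus occurs in the layered networks themselves, without any limit $h\to0$.

## 4 Conclusion

We have extended the algebraic convergence theorem for FROND from linear diffusion to attention diffusion, with exact leading terms. Differences between nodes decay as $t^{-\beta}$, along a profile determined by the graph and the input. The distance to the limit generically decays with exponent $\min(\beta,1-\beta)$. Both effects are governed by the tail of a waiting time, and so they persist for distributed orders and under discretization.

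## References

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

B. Chamberlain, J. Rowbottom, M. Gorinova, M. Bronstein, S. Webb, and E. Rossi. GRAND: Graph neural diffusion. In *ICML*, 2021.

N. D. Cong, H. T. Tuan, and H. Trinh. On asymptotic properties of solutions to fractional differential equations. arXiv:1810.12520, 2018.

A. Cotil. Flocking of the Cucker–Smale and Motsch–Tadmor models on general weighted digraphs via a probabilistic method. *Kinetic and Related Models*, 2022. hal-03945028.

S. de Nigris, A. Hastir, and R. Lambiotte. Burstiness and fractional diffusion on complex networks. arXiv:1602.00643, 2016.

N. Deniskin and E. Estrada. Fractional diffusion on graphs: Superposition of Laplacian semigroups and memory. arXiv:2601.14977, 2026.

K. Diethelm. *The Analysis of Fractional Differential Equations*. Springer, 2010.

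K. Diethelm, N. J. Ford, and A. D. Freed. Detailed error analysis for a fractional Adams method. *Numer. Algorithms*, 36:31–52, 2004.

T. S. Doan and P. E. Kloeden. Attractors of Caputo fractional differential equations with triangular vector fields. arXiv:2108.11715, 2021.

P. Embrechts, C. M. Goldie, and N. Veraverbeke. Subexponentiality and infinite divisibility. *Z. Wahrsch. Verw. Gebiete*, 49:335–347, 1979.

P. Embrechts, C. Klüppelberg, and T. Mikosch. *Modelling Extremal Events*. Springer, 1997.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

S.-Y. Ha, J. Jung, and P. Kuchling. Emergence of anomalous flocking in the fractional Cucker–Smale model. *Discrete Contin. Dyn. Syst.*, 39, 2019.

R. Hilfer and L. Anton. Fractional master equations and fractal time random walks. *Phys. Rev. E*, 51:R848–R851, 1995.

Q. Hou and J. Tang. Mitigating global feature collapse in graph ODEs via hysteretic topology evolution. arXiv:2604.24293, 2026.

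T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.*, 28:161–170, 1928.

Q. Kang, K. Zhao, Q. Ding, F. Ji, X. Li, W. Liang, Y. Song, and W. P. Tay. Unleashing the potential of fractional calculus in graph neural networks with FROND. In *ICLR*, 2024. arXiv:2404.17099.

Q. Kang, W. Cui, X. Li, Y. Ma, X. Fu, W. P. Tay, Y. Li, and Z.-J. Zha. Neural fractional attention differential equations. In *NeurIPS*, 2025.

M. M. Meerschaert and B. Toaldo. Relaxation patterns and semi-Markov dynamics. arXiv:1506.02951, 2015.

E. W. Montroll and G. H. Weiss. Random walks on lattices. II. *J. Math. Phys.*, 6:167–181, 1965.

K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. In *ICLR*, 2020.

I. Podlubny. *Fractional Differential Equations*. Academic Press, 1999.

R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions*, 2nd edition. De Gruyter, 2012.

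V. Vergara and R. Zacher. Optimal decay estimates for time-fractional and other nonlocal subdiffusion equations via energy methods. *SIAM J. Math. Anal.*, 47:210–239, 2015.

X. Wu, A. Ajorlou, Z. Wu, and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. In *NeurIPS*, 2023.

K. Zhao, X. Li, Q. Kang, F. Ji, Q. Ding, Y. Zhao, W. Liang, and W. P. Tay. Distributed-order fractional graph operating network. In *NeurIPS*, 2024. arXiv:2411.05274.

## A Related Work

**Fractional diffusion on graphs.** The closest result is Theorem 2 of Kang et al. (2024). Zhao et al. (2024) give a random walk interpretation of distributed-order diffusion with a fixed matrix. Algebraic relaxation for a fixed Laplacian is also studied by de Nigris et al. (2016) and Deniskin & Estrada (2026). For a fixed matrix, (9) follows directly from classical Mittag-Leffler asymptotics, and the mean is conserved, so that (10) has no counterpart.

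**Nonlinear Caputo equations.** Vergara & Zacher (2015) obtain optimal decay estimates for subdiffusion with general kernels by energy methods. Cong et al. (2018) study Mittag-Leffler stability of an equilibrium and show that nontrivial solutions cannot decay faster than a power. Doan & Kloeden (2021) treat scalar and triangular systems, and Ha et al. (2019) prove algebraic flocking for a fractional Cucker–Smale model. In our problem the solution must select one of a continuum of equilibria without a conserved mean. This selection produces the slower rates in (11).

**Attention and random walks.** Contraction of products of attention matrices is used by Wu et al. (2023). Hou & Tang (2026) use convex hull invariance and diameter contraction for integer-order dense attention. We use both ideas in Theorem 1 and Corollary 1. For fixed matrices, (5) is the continuous-time random walk of Montroll & Weiss (1965); see also Hilfer & Anton (1995) and Meerschaert & Toaldo (2015). Cotil (2022) interprets nonlinear integer-order flocking through a jump process. The scalar version of Theorem 3(b) is the characterization of subexponentiality by geometric sums in Embrechts et al. (1979).

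## B Review of Renewal Theory and Regular Variation

**(R1) Renewal theorems** (Feller, 1971, Chapter XI). We have $U((0,t])/t\to1/\mathbb ET_1$. If $\mathbb ET_1=\infty$, then $U((t-a,t])\to0$ for every $a>0$, whether or not $F$ is a lattice law.

**(R2) Subexponential laws** (Embrechts et al., 1997, Section 1.3). If $F$ is subexponential, then $\mathbb P(T_n>t)\sim nS(t)$ for each $n\ge1$. For each $\eta>0$ there is $C$ such that Kesten's bound $\mathbb P(T_n>t)\le C(1+\eta)^nS(t)$ holds for all $n$ and $t$. Laws with regularly varying tails are subexponential.

**(R3) Karamata's theorems** (Bingham et al., 1987, Sections 1.5 and 1.7). Let $f$ be positive, nonincreasing and integrable near $0$.

- If $f$ is regularly varying with index $a$, then $f(ut)/f(t)\to u^a$ locally uniformly in $u>0$. Moreover, $\int_0^tf\sim tf(t)/(a+1)$ for $a>-1$, and $tf(t)=o(\int_0^tf)$ for $a\le-1$.
- For $0<b<1$, $f$ is regularly varying with index $b-1$ if and only if $t\mapsto\hat f(1/t)$ is regularly varying with index $b$. In that case $\hat f(1/t)\sim\Gamma(b)\,tf(t)$.

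**(R4) Mittag-Leffler asymptotics** (Podlubny, 1999, Theorem 1.4). For $0<\beta<1$, we have $E_{\beta,b}(-z)=z^{-1}/\Gamma(b-\beta)+O(|z|^{-2})$ as $|z|\to\infty$, uniformly in $\operatorname{Re}z\ge0$. Here $1/\Gamma(0)=0$.

**(R5) Kaluza's theorem** (Kaluza, 1928). Suppose that $u_0=1$, and that $u_n>0$ and $u_n^2\le u_{n-1}u_{n+1}$ for $n\ge1$. Then $1-1/\sum_{n\ge0}u_nz^n$ has nonnegative coefficients.

**(R6) Complete Bernstein functions** (Schilling et al., 2012, Chapters 2 and 7). Mixtures of the functions $z^\alpha$, $0\le\alpha\le1$, by finite positive measures are complete Bernstein functions. The reciprocal of an unbounded complete Bernstein function is the Laplace transform of a completely monotone function.

## C Proofs of Results

Constants $C$ may depend on the graph, the attention map, the input and $F$, but not on $t$ or $n$. We set $A_s=P$ for $s<0$ and write

$$
\Phi_n(t)=A_{t-T_1}\cdots A_{t-T_n},\qquad p_n(t)=\mathbb P(\nu(t)=n).
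$$

### C.1 Proof of Theorem 1

For $\gamma>0$ we have $\hat F(\gamma)<1$ and $\mathbb P(T_n\le t)\le e^{\gamma t}\hat F(\gamma)^n$. Hence $U$ is locally finite and $\nu(t)<\infty$ almost surely. On locally bounded Borel functions, the map $f\mapsto f-F*f$ is a bijection with inverse $f\mapsto f+U*f$. Applying it to (4) gives the equivalent equation

$$
X(t)=S(t)X_0+\int_{(0,t]}A(X(t-s))X(t-s)\,F(ds). \tag{15}
$$

Stochastic matrices preserve $\mathcal K$, and the weights in (15) sum to one. The right-hand side therefore maps Borel $\mathcal K$-valued functions to functions of the same kind.

Let $\Lambda$ be a Lipschitz constant of $X\mapsto A(X)X$ on $\mathcal K$. In the norm $\sup_te^{-\gamma t}\|X(t)\|$, the right-hand side of (15) has Lipschitz constant at most $\Lambda\hat F(\gamma)$, which tends to $0$ as $\gamma\to\infty$. The contraction principle gives a solution in $\mathcal K$. The same estimate on bounded intervals, with a Lipschitz constant on a large ball, gives uniqueness among locally bounded solutions.

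Substituting (15) into itself gives, for each $k\ge1$,

$$
X(t)=\sum_{n<k}\mathbb E\big[\Phi_n(t)S(t-T_n);\,T_n\le t\big]X_0+\mathbb E\big[\Phi_k(t)X(t-T_k);\,T_k\le t\big]. \tag{16}
$$

The last term tends to $0$ as $k\to\infty$. Since $S(t-T_n)1_{\{T_n\le t\}}=\mathbb P(\nu(t)=n\mid T_1,\dots,T_n)$, we obtain (5). ∎

### C.2 Proof of Corollary 1

A stochastic matrix does not increase the diameter. A product of $r$ stochastic matrices, each at least $\epsilon P$, is at least $\theta\Pi$, where $\theta=\epsilon^r/2\le1/2$. Such a product equals $\theta\Pi+(1-\theta)\Phi'$ with $\Phi'$ stochastic, so it contracts the diameter by the factor $1-\theta$. Thus any product $\Phi$ of $n$ such matrices satisfies

$$
\operatorname{diam}(\Phi X)\le(1-\theta)^{\lfloor n/r\rfloor}\operatorname{diam}X\le2\rho^n\operatorname{diam}X, \tag{17}
$$

where we used $(1-\theta)^{1/r}\le1-\theta/r=\rho$. With (5), this proves the upper bound.

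By (15),

$$
S(s)\operatorname{diam}X_0\le\operatorname{diam}X(s)+(F*\operatorname{diam}X)(s).
$$

Integrate over $[0,t]$. Each term on the right contributes at most $\int_0^t\operatorname{diam}X$, and $S(s)\ge S(t)$. This proves the lower bound.

Conditioning on $T_1$ gives $g=S+\rho F*g$, or equivalently

$$
g+\lambda\,U*g=1. \tag{18}
$$

For F-GRAND-nl this is the integral form of $D_t^\beta g=-\lambda g$ with $g(0)=1$. ∎

### C.3 Proof of Theorem 2

We prove five lemmas for the general equation (4), so that they also serve for Theorem 3.

Put $B(X)=(A(X)-P)X$. If $A$ is neutral and $X=\mathbf 1m+Y$ with $m=\pi X$, then $B(X)=(A(X)-A(\mathbf 1m))Y$. For $X\in\mathcal K$ we also have $\mathbf 1m\in\mathcal K$, and $A$ is Lipschitz on $\mathcal K$. Using Corollary 1, and multiplying (4) by $\pi$, we obtain

$$
\|B(X(t))\|\le C\|Y(t)\|^2\le Cg(t)^2,\qquad m=m_0+U*q,\qquad q=\pi B(X). \tag{19}
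$$

**Lemma 1 (limit).** *If $\mathbb ET_1=\infty$, then $(U*g^2)(t)\to0$. If $A$ is also neutral, then $X(t)\to\mathbf 1m_0$.*

*Proof.* The function $g$ is at most $1$ and decreases to $0$, because $\nu(t)\uparrow\infty$. By (18), $U*g\le1/\lambda$. Splitting the convolution at $t-a$ gives

$$
(U*g^2)(t)\le U((t-a,t])+g(a)/\lambda.
$$

Let $t\to\infty$, using (R1), and then let $a\to\infty$. The second claim follows from (19) and Corollary 1. ∎

**Lemma 2 (profile).** *Let $F$ be subexponential. Then $S\le g\le CS$. If $A_t-A_{t-a}\to0$ for every $a>0$, then*

$$
\operatorname{diam}\left(\frac{(I-A_t)X(t)}{S(t)}-X_0\right)\to0. \tag{20}
$$

*If $A$ is neutral, this hypothesis holds, and $Y(t)/S(t)\to Z$.*

*Proof.* Define

$$
\omega_n(t)=\frac{S(t-T_n)}{S(t)}1_{\{T_n\le t\}}.
$$

Since $p_n(t)=\mathbb P(T_{n+1}>t)-\mathbb P(T_n>t)$, (R2) gives $\mathbb E\omega_n(t)=p_n(t)/S(t)\to1$. Since $\omega_n(t)\ge1_{\{T_n\le t\}}$, we have

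$$
\mathbb E|\omega_n(t)-1|\le\mathbb E\omega_n(t)-1+2\,\mathbb P(T_n>t).
$$

Fix $\bar\rho\in(\rho,1)$. The last inequality and Kesten's bound give

$$
\mathbb E|\omega_n(t)-1|\to0\ \text{ for each }n,\qquad \rho^n\,\mathbb E\omega_n(t)\le C\bar\rho^{\,n}\ \text{ for all }n,t. \tag{21}
$$

Summing over $n$ gives $g\le CS$. Also $g\ge p_0=S$.

By (16),

$$
\frac{X(t)}{S(t)}=\sum_{n\ge0}\mathbb E[\omega_n(t)\Phi_n(t)]X_0.
$$

By (17) and (21), the sum over $n\ge k$ has diameter at most $C\bar\rho^{\,k}$, uniformly in $t$. For fixed $n$, the hypothesis gives $\Phi_n(t)-A_t^n\to0$ almost surely. These matrices are bounded, so (21) yields $\mathbb E[\omega_n(t)\Phi_n(t)]-A_t^n\to0$.

Now multiply by $I-A_t$, which at most doubles the diameter, and use $(I-A_t)\sum_{n<k}A_t^n=I-A_t^k$. The upper limit of the expression in (20) is then at most $C\bar\rho^{\,k}+2\rho^k\operatorname{diam}X_0$. Letting $k\to\infty$ proves (20).

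If $A$ is neutral, then $\|A_t-P\|\le C\|Y(t)\|\to0$, so the hypothesis holds. Moreover, $(I-A_t)X(t)=LY(t)+O(S(t)^2)$ by (19). Hence $\operatorname{diam}(LY(t)/S(t)-X_0)\to0$. Multiplying by $L^\#$, which annihilates $\mathbf 1$, gives $Y(t)/S(t)\to Z$. ∎

**Lemma 3 (drift).** *Let $F$ be $\beta$-regular with kernel $\ell$. Then*

$$
t\,\ell(t)S(t)\to\frac1{\Gamma(\beta)\Gamma(1-\beta)}. \tag{22}
$$

*In particular, $F$ is subexponential with infinite mean. For dot-product attention, (12) holds.*

*Proof.* We have $\hat U(z)\sim\hat\ell(z)$ as $z\downarrow0$. In the lattice case this follows from $e^{-hz}\hat\ell(z)\le\hat U(z)\le\hat\ell(z)$. By (R3),

$$
\hat S(1/t)=\frac t{1+\hat U(1/t)}\sim\frac1{\Gamma(\beta)\ell(t)}.
$$

A second application of (R3) shows that $S$ is regularly varying with index $-\beta$ and satisfies (22). Thus $F$ has infinite mean, and it is subexponential by (R2). Lemmas 1 and 2 therefore apply.

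*The force on the mean.* Dot-product attention is smooth. Writing $A'$ for its derivative, we have

$$
B(\mathbf 1m+Y)=\int_0^1A'(\mathbf 1m+uY)[Y]\,Y\,du. \tag{23}
$$

At $\mathbf 1m_0$, the derivative of the score $x_iMx_j^\top$ in the direction $Z$ is $z_iMm_0^\top+m_0Mz_j^\top$. The first term does not depend on $j$ and cancels in the softmax. Hence

$$
\big(A'(\mathbf 1m_0)[Z]\big)_{ij}=P_{ij}\,m_0M(z_j-\bar z_i)^\top.
$$

Since $\sum_jP_{ij}(z_j-\bar z_i)=0$, it follows that $\pi A'(\mathbf 1m_0)[Z]\,Z=v$. Lemmas 1 and 2 now give

$$
\|q(t)\|\le CS(t)^2,\qquad q(t)/S(t)^2\to v.
$$

By (19),

$$
m(t)-m_0=\int_0^t\ell(t-s)q(s)\,ds. \tag{24}
$$

In the lattice case, $X$ is constant on each interval $[nh,(n+1)h)$, by induction on $n$, and (24) holds for $t\in h\mathbb N$. It suffices to consider these times, since the rates in (12) are regularly varying. Fix $\delta\in(0,1/2)$.

*The case $\beta<1/2$.* Divide (24) by $t\ell(t)S(t)^2$. By uniform convergence in (R3), the integral over $[\delta t,(1-\delta)t]$ then tends to

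$$
v\int_\delta^{1-\delta}(1-u)^{\beta-1}u^{-2\beta}\,du.
$$

The two remaining pieces have norms at most $C\ell(t/2)J(\delta t)$ and $CS(t/2)^2\int_0^{\delta t}\ell$. After the division, their upper limits are $O(\delta^{1-2\beta})$ and $O(\delta^\beta)$, by (R3). Letting $\delta\downarrow0$ gives

$$
\frac{m(t)-m_0}{t\ell(t)S(t)^2}\to\frac{\Gamma(\beta)\Gamma(1-2\beta)}{\Gamma(1-\beta)}\,v.
$$

With (22), this is the first case of (12).

*The case $\beta\ge1/2$.* Now $tS(t)^2=o(J(t))$ by (R3). Hence

$$
\int_{\delta t}^t\big(\ell(t-s)-\ell(t)\big)\|q(s)\|\,ds\le CS(\delta t)^2\int_0^t\ell=o\big(\ell(t)J(t)\big).
$$

The same integral over $[0,\delta t]$ is at most

$$
C\big(\ell((1-\delta)t)-\ell(t)\big)J(t)=C\big((1-\delta)^{\beta-1}-1+o(1)\big)\ell(t)J(t).
$$

Letting $t\to\infty$ and then $\delta\downarrow0$, we obtain

$$
m(t)-m_0=\ell(t)\left(\int_0^tq(s)\,ds+o(J(t))\right).
$$

If $J(\infty)=\infty$, then $\int_0^tq=(v+o(1))J(t)$. Otherwise the integral converges absolutely to $Q$. ∎

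It remains to show that the coefficients do not vanish. We first exhibit one suitable input, and then prove analytic dependence on the input.

**Lemma 4 (an input with nonzero drift).** *For dot-product attention with $M\ne0$ and any $F$, there is an input for which $v\ne0$ and $q(t)=\kappa(t)w$. Here $w\ne0$ is a fixed row vector, $\kappa\ge0$, and $\int_0^1\kappa>0$.*

*Proof.* Some power of $P$ is positive and $N\ge2$, so some row $i_0$ of $P$ has at least two positive entries. Choose $\zeta\in\mathbb R^N$ with $\pi\zeta=0$ such that both $\zeta$ and $\xi=L\zeta$ are nonconstant on the support of that row. This is possible because $L$ is a bijection of $\ker\pi$, so that each requirement excludes a proper subspace of $\ker\pi$.

Choose row vectors $c,w$ with $cMw^\top>0$, and put $\tau(u)=(c+uw)Mw^\top$. Scale $\zeta$ so that $\tau(u)>0$ for $|u|\le\|\xi\|_\infty$. Take $X_0=\mathbf 1c+\xi w$. Then $m_0=c$ and $Z=\zeta w$, so

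$$
v=\tau(0)\sum_{i,j}\pi_iP_{ij}\big(\zeta_j-(P\zeta)_i\big)^2\,w\ne0.
$$

By Theorem 1, $x_i(t)=c+\xi_i(t)w$ with $|\xi_i(t)|\le\|\xi\|_\infty$. Row $i$ of $A_t$ is proportional to $P_{ij}\exp\big(\tau(\xi_i(t))\xi_j(t)\big)$. Hence row $i$ of $B(X(t))$ equals

$$
\big(\psi_i'(\tau(\xi_i(t)))-\psi_i'(0)\big)w,\qquad \psi_i(u)=\log\sum_jP_{ij}e^{u\xi_j(t)}.
$$

Each $\psi_i$ is convex, and at $t=0$ the function $\psi_{i_0}$ is strictly convex. Therefore $q=\kappa w$ with $\kappa\ge0$ and $\kappa(0)>0$. Finally, (15) gives $X(t)\to X_0$ as $t\downarrow0$, so $\kappa$ is positive near $0$. ∎

**Lemma 5 (analyticity).** *Let $F$ be subexponential with infinite mean and $J(\infty)<\infty$. For dot-product attention, $Q$ is a real-analytic function of $X_0\in\mathbb R^{N\times d}$.*

*Proof.* Fix a real input $X_0^*$ with solution $X^*$, and let $\mathcal K$, $\rho$ and $g$ refer to this input. We solve the equation for complex inputs near $X_0^*$, with bounds uniform in time.

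Write $A(X)X=PX+B(X)$ in (15) and sum the Neumann series of the linear part. This gives the equivalent equation $X=\Psi_{X_0}(X)$, where

$$
\Psi_{X_0}(X)(t)=\sum_{n\ge0}P^n\Big(p_n(t)X_0+\big(F^{*(n+1)}*B(X)\big)(t)\Big).
$$

We have $\pi P^n=\pi$, and $\|(I-\Pi)P^n\|\le C\rho^n$ by (17). Put $V=\sum_{n\ge0}\rho^nF^{*(n+1)}$. We claim that

$$
\Delta(t):=(U*S^2)(t)+\frac{(V*S^2)(t)}{S(t)}\to0. \tag{25}
$$

The first term tends to $0$ by Lemma 1, since $S\le g$. The second equals $\sum_n\rho^n\,\mathbb E[\omega_{n+1}(t)S(t-T_{n+1})]$. By (21), each summand tends to $0$ and is at most $C\bar\rho^{\,n}$. This proves (25).

For a complex matrix $X$, define

$$
|X|_t=\|\pi X\|+\|(I-\Pi)X\|/S(t).
$$

By Corollary 1 and Lemma 2, $|X^*(t)|_t$ is bounded. On a small convex complex neighborhood of $\mathcal K$, formula (2) defines a holomorphic map with bounded first and second derivatives. Its rows still sum to one, and it still equals $P$ on matrices with equal rows. The segment from $\Pi X^*(t)$ to $X^*(t)$ lies in $\mathcal K$, so (23) applies near $X^*(t)$.

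It follows that there is $\eta>0$, independent of $t$, such that

$$
\|B(X)\|\le CS(t)^2,\qquad\|B(X)-B(\tilde X)\|\le CS(t)^2|X-\tilde X|_t \tag{26}
$$

whenever $|X-X^*(t)|_t\le\eta$ and $|\tilde X-X^*(t)|_t\le\eta$. Indeed, both factors $Y$ in (23) are $O(S(t))$. Passing from $X$ to $\tilde X$ changes each of them by at most $S(t)|X-\tilde X|_t$, and changes $A'$ by at most $C|X-\tilde X|_t$.

For Borel functions $X,\tilde X$ that satisfy these conditions at every time, we deduce

$$
\big|\Psi_{X_0}(X)(t)-\Psi_{X_0}(\tilde X)(t)\big|_t\le C_1\int_{(0,t]}S(t-s)^2\,\big|X(t-s)-\tilde X(t-s)\big|_{t-s}\left(U(ds)+\frac{V(ds)}{S(t)}\right).
$$

By (25), choose $t_0$ with $C_1\Delta(t)\le1/2$ for $t\ge t_0$. Then choose $\gamma>0$ with

$$
C_1\int_{(0,t_0]}e^{-\gamma s}\left(U(ds)+\frac{V(ds)}{S(t_0)}\right)\le\frac12.
$$

Put $\|X\|_*=\sup_te^{-\gamma\min(t,t_0)}|X(t)|_t$. Treating $t\le t_0$ and $t\ge t_0$ separately shows that $\Psi_{X_0}$ is $\frac12$-Lipschitz on the ball $\|X-X^*\|_*\le\eta e^{-\gamma t_0}$. Since $g\le CS$, we also have

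$$
\|\Psi_{X_0}(X^*)-X^*\|_*=\Big\|\sum_np_n(\cdot)P^n(X_0-X_0^*)\Big\|_*\le C\|X_0-X_0^*\|.
$$

Hence $\Psi_{X_0}$ maps the ball into itself for all $X_0$ in a complex neighborhood of $X_0^*$.

The iterates started from $X^*$ converge to a fixed point, uniformly over this neighborhood. At each time, every iterate is holomorphic in $X_0$, and hence so is the limit. For real $X_0$ the limit is real, so it is the solution from Theorem 1. By (26), $\|q(t)\|\le CS(t)^2$ uniformly over the neighborhood. Since $S^2$ is integrable, $Q=\int_0^\infty q$ is holomorphic there. ∎

*Proof of Theorem 2.* The Mittag-Leffler law is $\beta$-regular with kernel $\ell_\beta$, and $S(t)\sim t^{-\beta}/\Gamma(1-\beta)$.

(a) The upper bound follows from Corollary 1 and (R4). In particular, $f(t)=\|(A_t-I)X(t)\|$ is bounded and tends to $0$. By (1), for $a>0$,

$$
\|X(t+a)-X(t)\|\le\int_0^t\big(\ell_\beta(s)-\ell_\beta(s+a)\big)f(t-s)\,ds+\int_0^a\ell_\beta(s)f(t+a-s)\,ds.
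$$

The function $\ell_\beta(s)-\ell_\beta(s+a)$ is integrable on $(0,\infty)$, so both terms tend to $0$ by dominated convergence. Thus $A_{t+a}-A_t\to0$, and (20) holds. The lower bound follows from $\operatorname{diam}((I-A_t)X(t))\le2\operatorname{diam}X(t)$.

(b) The limit is Lemma 1. For the error term, note that $D_t^\beta Y=-LY+(I-\Pi)B(X)$. Variation of constants gives

$$
Y(t)=E_\beta(-t^\beta L)(I-\Pi)X_0+\int_0^tG(t-s)B(X(s))\,ds,\qquad G(t)=t^{\beta-1}E_{\beta,\beta}(-t^\beta L)(I-\Pi).
$$

On the range of $I-\Pi$, the matrix $L$ has inverse $L^\#$, and its spectrum lies in the open right half-plane. Insert (R4) into Cauchy's formula on a fixed contour around this spectrum, within that half-plane. This gives

$$
E_\beta(-t^\beta L)(I-\Pi)=\frac{t^{-\beta}}{\Gamma(1-\beta)}L^\#+O(t^{-2\beta}),\qquad\|G(t)\|\le C\min(t^{\beta-1},t^{-\beta-1}).
$$

By (19), $\|B(X(s))\|\le C(1+s)^{-2\beta}$. Since $G$ is integrable, the integral over $[t/2,t]$ is $O(t^{-2\beta})$. The integral over $[0,t/2]$ is at most $Ct^{-1-\beta}\int_0^ts^{-\beta}\,ds=O(t^{-2\beta})$.

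(c) Apply Lemma 3. For $\beta=1/2$ we have $J(t)\sim\Gamma(1/2)^{-2}\log t$, and for $\beta>1/2$ we have $J(\infty)<\infty$.

(d) The vector $v$ is a polynomial in $X_0$. For $\beta>1/2$, the vector $Q$ is real-analytic in $X_0$ by Lemma 5. By Lemma 4, neither is identically zero. The zero set of a nonzero real-analytic function on $\mathbb R^{N\times d}$ is closed and has measure zero. Finally, $\|X(t)-\mathbf 1m_0\|$ is comparable to $\|m(t)-m_0\|+\|Y(t)\|$, and $Z\ne0$ because $LZ=(I-\Pi)X_0\ne0$. Thus (11) follows from (9) and (10). For $\beta<1/2$ this argument does not need $v\ne0$. ∎

### C.4 Proof of Theorem 3

(a) The first claim is Lemma 1. Suppose that $\mathbb ET_1<\infty$, and take the input of Lemma 4. Then $m-m_0=(U*\kappa)w$. By Fubini's theorem and (R1),

$$
\frac1t\int_0^t(U*\kappa)(s)\,ds\ge\frac{U((0,t-1])}t\int_0^1\kappa\ \longrightarrow\ \frac1{\mathbb ET_1}\int_0^1\kappa>0.
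$$

Hence $m(t)$ does not converge to $m_0$.

(b) The first claim is Lemma 2. For the converse, take

$$
A\equiv P=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad X_0=\begin{pmatrix}1\\-1\end{pmatrix}.
$$

Then $Y(t)=\sum_n2^{-n}p_n(t)X_0$ and $Z=2X_0$. The assumption therefore reads $\sum_n2^{-n}p_n(t)/S(t)\to2$. For each $n$ we have $p_n(t)/S(t)\ge\mathbb P(T_n\le t)\to1$. By Fatou's lemma, the sum over $n\ne1$ has lower limit at least $3/2$. This forces $p_1(t)/S(t)\to1$, so $\mathbb P(T_2>t)=S(t)+p_1(t)\sim2S(t)$.

(c) Everything except the last claim is Lemma 3. The last claim follows from Lemmas 4 and 5, as in Theorem 2(d). ∎

### C.5 Proof of Corollary 2

Both schemes have the form $X^{(n)}=X_0+\sum_{k=1}^nu_k\mathcal F(X^{(n-k)})$. Set $u_0=1$. We check that $(u_n)_{n\ge0}$ is log-convex.

For (13), $u_n=\int_0^h\ell_\beta((n-1)h+s)\,ds$ for $n\ge1$. Since $\ell_\beta$ is log-convex, the Cauchy–Schwarz inequality gives $u_n^2\le u_{n-1}u_{n+1}$ for $n\ge2$. The remaining inequality $u_1^2\le u_2$ is the stated condition on $h$. We take $\ell=\ell_\beta$.

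For (14), the identity $1-\sum_{k\ge1}c_kz^k=(1-z)^\beta$ gives $\sum_{n\ge1}u_nz^n=h^\beta z(1-z)^{-\beta}$. Thus

$$
u_n=h^\beta\frac{\Gamma(n-1+\beta)}{\Gamma(\beta)\Gamma(n)},\qquad\frac{u_{n+1}}{u_n}=\frac{n-1+\beta}n\qquad(n\ge1).
$$

These ratios increase from $\beta$ toward $1$, and $u_1/u_0=h^\beta\le\beta$. We take $\ell=u_n/h$ on $((n-1)h,nh]$. This kernel is nonincreasing and asymptotic to $\ell_\beta$.

In both cases $(u_n)$ is bounded and has infinite sum. By (R5), the coefficients $f_n$ of $1-1/\sum_{n\ge0}u_nz^n$ are nonnegative, and letting $z\uparrow1$ shows that they sum to one. The law $F=\sum_{n\ge1}f_n\delta_{nh}$ has $U=\sum_{n\ge1}u_n\delta_{nh}$, so it is $\beta$-regular. The function $X(t)=X^{(\lfloor t/h\rfloor)}$ solves (4). By (22), $S(t)\sim t^{-\beta}/\Gamma(1-\beta)$, and Theorem 3 gives the stated asymptotics.

For the distributed-order model, put $\phi(z)=\int z^\alpha\mu(d\alpha)$. Its integral form is (4) with $\hat U=1/\phi$. By (R6), $1/\phi$ and $1/(1+\phi)$ are Laplace transforms of completely monotone functions. Call the first function $\ell$. The second has integral one, so it is the density of a law $F$, and this law satisfies $\sum_{n\ge1}\hat F^n=1/\phi$.

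As $z\downarrow0$, the probability measures $z^\alpha\mu(d\alpha)/\phi(z)$ converge weakly to $\delta_\beta$. Hence $\phi(uz)/\phi(z)\to u^\beta$ for every $u>0$. By (R3), $\ell$ is regularly varying with index $\beta-1$. ∎

## Limitations

Our results concern row-normalized attention diffusion, without source terms, reaction terms or value matrices. The expansions hold for a fixed graph and fixed parameters as $t\to\infty$. Their error constants can be large when attention is sharply concentrated. We report no experiments and make no claim about prediction accuracy at a given depth.

Corollary 2 does not cover the step size $h=1$ used in some experiments of Kang et al. (2024). Some restriction on $h$ is necessary, even for $A\equiv P$. To see this, let $u(z)=\sum_{n\ge1}u_nz^n$ for the predictor (13). An eigenmode of $L$ with eigenvalue $\sigma>0$ has generating function proportional to $1/\big((1-z)(1+\sigma u(z))\big)$. Since $(u_n)_{n\ge1}$ is convex and decreases to $0$, we have $u(-1)\le-u_1/2$. If $\sigma u_1>2$, there is therefore a pole in $(-1,0)$, and the iterates are unbounded. For $h=1$ we have $u_1=1/\Gamma(1+\beta)>1$, so this happens on every sufficiently long odd cycle. We have not determined the largest step size for which the conclusions hold.
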